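# State Evolution for Arbitrary First-Order Methods with Sublinearly Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** State evolution, or dynamical mean-field theory, describes first-order methods on an $n\times n$ Gaussian matrix for a fixed number of iterations. For general methods, the known extensions stop at $o(\log n)$ iterations. This article shows that every algorithm using $o(n)$ matrix–vector products, with unlimited computation between them, is described by the mean-field model up to a vanishing disturbance. No smoothness, separability, or stability is assumed, and the range $o(n)$ is sharp. Two consequences follow. For objectives given by coordinate averages, $o(n)$ products achieve no more than a constant number of approximate message passing steps. Moreover, if the mean-field dynamics converge uniformly from nearby states, their predictions stay accurate for linearly many iterations. We apply these results to neural network training, the binary perceptron, and nonconvex regression.

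## 1. Introduction

Much of what is known about learning with proportionally many samples and parameters comes from one limit: the number of iterations is fixed and the dimension $n$ tends to infinity. This limit gives the equations of dynamical mean-field theory (DMFT), as well as thresholds that fixed-time first-order methods cannot cross. Training runs, however, are much longer than $\log n$ iterations. By that time, an error of size $n^{-1/2}$ can have grown to order one, and the standard proofs give no information.

This leaves a basic question open. *Can a first-order method, by running longer, reach states that the mean-field model does not contain?* We show that it cannot do so with $o(n)$ matrix–vector products, and that it can with $cn$ products for any $c>0$.

Our proof does not propagate errors through the iterations. It groups runs according to a small number of statistics. A typical group has probability $e^{-o(n)}$, so conditioning on it barely changes the Gaussian inputs of a typical coordinate. This coordinate is then an approximate solution of the mean-field equations. Finite dimension thus acts as a small disturbance of the mean-field model, whatever the sensitivity of the algorithm.

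Section 5 develops three applications.

**Application: Neural Network Training.** For a network of fixed width that fits labels independent of its Gaussian inputs, we characterize the smallest training loss attainable with $o(n)$ gradient evaluations. Constantly many steps of approximate message passing (AMP) attain it to any fixed accuracy.

**Application: Binary Perceptron.** The barrier at density $\kappa^2\log(1/\kappa)$, known for algorithms that are insensitive to their input, holds for all algorithms with $o(n)$ products.

**Application: Nonconvex Regression.** We give a condition on the DMFT solution alone under which it describes gradient descent for linearly many iterations.

### 1.1 Related Work

State evolution for a fixed number of iterations was proved for AMP in [3, 2] and for general first-order methods in [5, 4]. Rush and Venkataramanan [20] reach $o(\log n/\log\log n)$ iterations of AMP. Reeves [19] reaches $o(\log n)$ iterations of general Lipschitz methods, and shows that his approximation can fail beyond this scale. A result for longer runs must therefore either allow disturbances or impose further assumptions. We provide one result of each kind.

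Polynomial horizons are known for particular algorithms. Examples are AMP in spiked models [16], AMP for phase retrieval [6], and debiased power iteration [15]. Jones and Pesenti [15] name the long-time analysis of general iterations as an open problem.

Lower bounds for random optimization face the same limitation. Overlap-gap arguments [12, 14] require insensitivity to the input, which is available for general nonconvex iterations only over short times. Montanari and Zhou [17] ask which empirical distributions of projected Gaussian data can be found efficiently, and construct a family of them by AMP. Query lower bounds are known for specific problems such as principal component analysis [21]. For rotationally invariant problems, adaptive algorithms reduce to block Krylov methods whose depth grows with the number of queries [7]. Our reduction allows coordinatewise constraints and losses, and ends with a constant number of steps. The optimality of AMP among polynomial estimators of degree $o(n)$ [11] concerns a different task and computational model.

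We use several existing tools. The Gaussian representation in Lemma 4.1 follows [3, 21, 16, 19]. The entropy bound for a conditioned coordinate goes back to Csiszár [8], and the sequential coupling follows Talagrand's proof of his transport inequality [22]. Writing the limiting matrix as a Gaussian part plus an adjoint part is familiar from tensor programs [23]. The last step of Theorem 3.5 uses the principle that convergence of undisturbed Lipschitz dynamics implies robustness. This is classical total stability [13], developed for algorithms and pseudometrics by Er, Trimpe, and Muehlebach [10].

**Outline:** Section 2 defines the algorithms and the mean-field model. Section 3 states the main theorem and derives its consequences. Section 4 proves it, Section 5 contains the applications, and Section 6 concludes.

## 2. Preliminaries and Problem Setup

### 2.1 Definitions

For vectors, and for arrays with $n$ rows, we write $\langle u,v\rangle=n^{-1}\sum_i u_i\cdot v_i$ and $\|u\|^2=\langle u,u\rangle$. The symbol $\|\cdot\|$ also denotes $L^2$ and operator norms, while $|\cdot|$ is the Euclidean norm.

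The matrix $W\in\mathbb R^{n\times n}$ is symmetric, with independent entries $W_{ij}\sim\mathcal N(0,(1+\delta_{ij})/n)$ for $i\le j$. It satisfies $\|W\|\le3$ with probability at least $1-2e^{-n/4}$ [9]. A rectangular Gaussian matrix is an off-diagonal block of $W$, so it is covered as well.

**Definition 2.1.** A *$T$-query algorithm* chooses $v_1,\dots,v_T\in\mathbb R^n$, where $v_k$ is a measurable function of an independent seed and of $Wv_1,\dots,Wv_{k-1}$. A *run* consists of the seed and all $T$ answers. Outputs are measurable functions of the run.

We next define the infinite-dimensional counterpart of $W$. Let $\Omega$ be the probability space generated by independent variables $\omega\sim\mathrm{Unif}[0,1]$ and $\Gamma_1,\Gamma_2,\dots\sim\mathcal N(0,1)$. Set $\mathcal F_k=\sigma(\omega,\Gamma_1,\dots,\Gamma_k)$. From $\omega$ we extract a uniform index $I\in[n]$ and uniform seeds $\omega_1,\omega_2,\dots$, all independent.

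**Definition 2.2.** Let $(H_k)_{k\ge1}$ be an orthonormal basis of $L^2(\Omega)$ that is *predictable*, meaning that $H_k$ is $\mathcal F_{k-1}$-measurable. Let $S$ be the isometry with $SH_k=\Gamma_k$. The associated *mean-field matrix* is $\mathbf W=S+S^*$, that is,
$$
\mathbf WU=\sum_k\mathbb E[H_kU]\,\Gamma_k+\sum_k\mathbb E[\Gamma_kU]\,H_k .
$$

We have $\|\mathbf W\|\le2$, and $SU$ is a centered Gaussian variable of variance $\|U\|^2$, independent of $\mathcal F_0$.

Every finite predictable orthonormal family extends to a predictable basis. To see this, continue the Gram–Schmidt procedure along a predictable sequence that is dense in $L^2(\Omega)$. Whenever a term is linearly dependent on its predecessors, use instead an orthogonal unit vector from the infinite-dimensional space $L^2(\mathcal F_0)$.

### 2.2 Mean-Field Dynamics

Our main theorem applies to all query algorithms. Its consequences for DMFT concern methods with a state $x_t\in(\mathbb R^D)^n$, a deterministic initialization, and updates
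$$
u_{t,i}=f_t(x_{t,i},i),\qquad x_{t+1,i}=F_t\big(x_{t,i},(Wu_t)_i,\bar x_t,i\big),\qquad \bar x_t=\frac1n\sum_ix_{t,i}. \tag{2.1}
$$

**Assumption 2.3.** For all $t$ and $i$, the maps $f_t(\cdot,i)$ and $F_t(\cdot,i)$ are $L$-Lipschitz. The arrays $x_0$, $(f_t(0,i))_i$, and $(F_t(0,i))_i$ have norm at most $L$.

The nominal dynamics on $L^2(\Omega;\mathbb R^D)$ are
$$
X^\circ_{t+1}=\mathbf F_t(X^\circ_t),\qquad X_0^\circ=x_{0,I},\qquad \mathbf F_t(X)=F_t\big(X,\mathbf Wf_t(X,I),\mathbb EX,I\big). \tag{2.2}
$$
Each $\mathbf F_t$ is Lipschitz, with a constant that depends only on $L$.

Equation (2.2) is the usual DMFT. Indeed, put $U_t=f_t(X_t^\circ,I)$ and $Z_t=SU_t$. Then $(Z_t)$ is a Gaussian process, independent of $I$, with covariance $\mathbb E[U_sU_t]$. Suppose inductively that $X_t^\circ$ is a function of $(I,Z_{<t})$. An element of the range of $S$ that is orthogonal to $Z_{<t}$ is independent of these variables, and hence orthogonal to $U_t$. Consequently,
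$$
\mathbf WU_t=Z_t+\sum_{s<t}b_{ts}U_s,
$$
where $\sum_sb_{ts}Z_s$ is the projection of $U_t$ onto the span of $Z_{<t}$. This closes the induction and gives the recursion of [19, Definition 1]. In particular, the law of the nominal trajectory does not depend on the basis.

An *observable* is a map $\varphi(w,i)$ with values in $\mathbb R^N$ such that
$$
|\varphi(0,i)|\le L,\qquad |\varphi(w,i)-\varphi(w',i)|\le L(1+|w|+|w'|)\,|w-w'|.
$$
Given an observable of two states and a reference time $t_0\ge1$, we define
$$
s(X)=\mathbb E\,\varphi(X,X^\circ_{t_0},I),\qquad \hat s_t=\frac1n\sum_i\varphi(x_{t,i},x_{t_0,i},i).
$$
The next assumption measures convergence in the pseudometric $|s(X)-s(X')|$. It is needed only for Theorem 3.5.

**Assumption 2.4.** The first component of $\varphi(x,x',i)$ is $|x|^2$. There are $s_*\in\mathbb R^N$, $r>0$, and a nonincreasing sequence $\rho(k)\to0$ such that $|s(X_{t_0}^\circ)-s_*|\le r/2$ and
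$$
|s(X)-s_*|\le r\quad\Longrightarrow\quad \big|s\big(\mathbf F_{t+k-1}\circ\dots\circ\mathbf F_t(X)\big)-s_*\big|\le\rho(k)
$$
for every mean-field matrix, every state $X$, all $t\ge t_0$, and all $k\ge1$.

## 3. Main Results

Consider a $T$-query algorithm with three outputs:

- $K\ge1$ of its queries, denoted $u^1,\dots,u^K$, with answers $y^j=Wu^j$;
- an array $x$ whose rows lie in some Euclidean space;
- a *summary* that takes at most $M$ values.

The *row law* of a run is the law of $(i,x_i,u_i,y_i)$ for a uniform index $i$, where $u_i,y_i\in\mathbb R^K$. A run is *$R$-bounded* if $\max_j\|u^j\|\le R$. The following theorem is proved in Section 4.

**Theorem 3.1.** *There is a universal constant $C$ with the following property. Let $R>0$, and let $\varepsilon\in(0,1]$ satisfy*
$$
\varepsilon^2n\ge KT\log(e/\varepsilon)+\log M. \tag{3.1}
$$
*With probability at least $1-3e^{-\varepsilon^2n}$, either the observed run is not $R$-bounded, or there are a mean-field matrix $\mathbf W$ and random variables $(X,U,Y)$ on $\Omega$ such that*

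*(i) the law of $(I,X,U,Y)$ is a mixture of row laws of $R$-bounded runs that have the same summary as the observed run;*

*(ii) $\|Y^j-\mathbf WU^j\|\le CR\varepsilon$ for $j=1,\dots,K$.*

By (i), every coordinatewise constraint or update rule of the algorithm also holds for $(I,X,U,Y)$. Every average that the summary records is reproduced to the recorded precision. By (ii), multiplication by $W$ becomes multiplication by $\mathbf W$, up to a small disturbance.

**Remark 3.2.** For fixed $K$ and $M$, we can let $\varepsilon\to0$ whenever $T=o(n)$. For $K=T$, which describes all products simultaneously, we can do so whenever $T=o(\sqrt n)$. Section 5.2 shows that the first range is sharp.

### 3.1 Reduction to Constantly Many Iterations

Give each coordinate a known, deterministic label $a_i$ from a finite set. Let $n\to\infty$ along values for which the label frequencies equal a fixed distribution $\pi$. Fix nonempty closed sets $\mathcal C_a\subset\mathbb R^K$, an observable $\varphi(u,y,a)$, and a continuous function $\Psi:\mathbb R^N\to\mathbb R$. We consider the problem
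$$
\text{minimize}\quad\mathcal L_n(u)=\Psi\Big(\frac1n\sum_i\varphi\big(u_i,(Wu)_i,a_i\big)\Big)\quad\text{subject to}\quad u_i\in\mathcal C_{a_i},\ \ \|u\|\le R,
$$
which we assume to be feasible. Its mean-field value is
$$
v_*=\inf\Psi\big(\mathbb E\,\varphi(U,\mathbf WU,A)\big).
$$
The infimum runs over mean-field matrices, $\mathcal F_0$-measurable labels $A\sim\pi$, and variables $U\in\mathcal C_A$ with $\|U\|\le R$.

**Theorem 3.3.** *Fix $\eta>0$.*

*(i) There is $c>0$ such that, for all large $n$, every algorithm with at most $cn$ queries and feasible output satisfies $\mathcal L_n(u)\ge v_*-\eta$ with probability at least $1-e^{-cn}$.*

*(ii) There is an AMP algorithm whose Lipschitz nonlinearities and number of steps do not depend on $n$, and whose output, after coordinatewise rounding to the sets $\mathcal C_{a_i}$, satisfies $\mathcal L_n(u)\le v_*+\eta$ and $\|u\|\le R+\eta$ with probability tending to one.*

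*Proof.* For (i), query the $K$ columns of the output. If $\|Wu\|\le3R$, the average of $\varphi$ lies in a fixed bounded set. Partition this set into cells of diameter $\varepsilon$, and let the summary be the cell that contains the average. Use one extra value for the case $\|Wu\|>3R$. For fixed $\varepsilon$, condition (3.1) holds when $c$ is small and $n$ is large.

Theorem 3.1 then gives a variable $U$ that is feasible with $A=a_I$. By its two conclusions and the Cauchy–Schwarz inequality, $\mathbb E\varphi(U,\mathbf WU,A)$ is within $O(\varepsilon)$ of the observed average. Since $\Psi$ is uniformly continuous on bounded sets, a small enough $\varepsilon$ proves (i). Part (ii) is proved in Appendix A. $\square$

### 3.2 Relation to Dynamical Mean-Field Theory

For methods of the form (2.1), Theorem 3.1 says that any small set of iterations follows the dynamics (2.2) with a small disturbance.

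**Corollary 3.4.** *Let Assumption 2.3 hold and let $\varphi$ be an observable of two states. Let $\mathcal T\subset\{0,\dots,T-1\}$ have $K\ge1$ elements, and put $\mathcal T^+=\mathcal T\cup(\mathcal T+1)$. There is $C=C(L,R,D,N)$ such that, if $\varepsilon\in(0,1]$ and $\varepsilon^2n\ge CKT\log(e/\varepsilon)$, the following holds with probability at least $1-3e^{-\varepsilon^2n}$.*

*Whenever $\|x_t\|\le R$ for all $t\in\mathcal T^+$, there are a mean-field matrix and states with $\|X_t\|\le R$ such that*
$$
\|X_{t+1}-\mathbf F_t(X_t)\|\le C\varepsilon\qquad(t\in\mathcal T),
$$
$$
\Big|\frac1n\sum_i\varphi(x_{t,i},x_{t',i},i)-\mathbb E\,\varphi(X_t,X_{t'},I)\Big|\le\varepsilon\qquad(t,t'\in\mathcal T^+).
$$
*If $0\in\mathcal T$, then $X_0=X_0^\circ$.*

*Proof.* Output the queries $(u_t)_{t\in\mathcal T}$ and the states $(x_t)_{t\in\mathcal T^+}$. The summary records whether all these states have norm at most $R$. If so, it also records, up to cells of diameter $\varepsilon$, their means $\bar x_t$ and the at most $4K^2$ displayed averages. Then $\log M\le C'K^2\log(e/\varepsilon)$, so (3.1) holds because $K\le T$.

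The queries of such a run have norm at most $L(1+R)$. Theorem 3.1(i) gives the bounds on the norms and averages, the initial condition, and the relations
$$
U_t=f_t(X_t,I),\qquad |X_{t+1}-F_t(X_t,Y_t,\mathbb EX_t,I)|\le L\varepsilon .
$$
By Theorem 3.1(ii), replacing $Y_t$ with $\mathbf WU_t$ costs $O(\varepsilon)$ in $L^2$. $\square$

If the nominal dynamics converge, these disturbances do not accumulate.

**Theorem 3.5.** *Let Assumptions 2.3 and 2.4 hold. For every $\eta>0$ there is $c>0$, depending only on $\eta,L,D,N,r,\rho,t_0$, and $|s_*|$, such that*
$$
\mathbb P\Big(\max_{t\le cn}|\hat s_t-s(X_t^\circ)|>\eta\Big)\le c^{-1}e^{-cn}.
$$

*Proof.* We may assume $\eta\le r$ and $n\ge1/c$. Fix $k$ with $\rho(k)\le\eta/4$, and call $t_0,t_0+k,t_0+2k,\dots$ checkpoints. To each checkpoint $\tau\le t_0+cn$ we associate
$$
\mathcal T=\{0,\dots,t_0-1\}\cup\{\tau,\dots,\tau+2k-1\}.
$$
Work on the event $\|W\|\le3$. If $\tau=t_0$ or $|\hat s_\tau-s_*|\le r$, then all states in $\mathcal T^+$ have norm at most a constant $R$. This follows from Assumption 2.3 and the choice of the first component of $\varphi$.

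Apply Corollary 3.4 to every checkpoint, with this $R$ and a constant $\varepsilon$ chosen below. Its size condition holds when $c$ is small, and a union bound gives the stated probability. In what follows, $C$ does not depend on $\varepsilon$, $\tau$, or $n$.

Since the maps $\mathbf F_t$ are Lipschitz, the states given by the corollary satisfy
$$
\|X_{t_0}-X_{t_0}^\circ\|\le C\varepsilon,\qquad \|X_{\tau+j}-\mathbf F_{\tau+j-1}\circ\dots\circ\mathbf F_\tau(X_\tau)\|\le C\varepsilon\quad(j\le2k).
$$
The first bound implies $|\hat s_t-s(X_t)|\le C\varepsilon$ on $\mathcal T^+$. For $\tau=t_0$, the set $\mathcal T$ is an interval, so $|\hat s_t-s(X_t^\circ)|\le C\varepsilon$ for all $t\le t_0+2k$. Choose $\varepsilon$ so that all errors $C\varepsilon$ in this proof are at most $\eta/4$. Then $|\hat s_{t_0}-s_*|\le3r/4$.

Suppose that $|\hat s_\tau-s_*|\le3r/4$ at some checkpoint. Then $|s(X_\tau)-s_*|\le r$, and Assumption 2.4 gives
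$$
|\hat s_{\tau+j}-s_*|\le\rho(k)+C\varepsilon\le\eta/2\qquad(k\le j\le2k).
$$
The case $j=k$ continues the induction. Hence $|\hat s_t-s_*|\le\eta/2$ for $t_0+k\le t\le cn$. For these times, Assumption 2.4 also gives $|s(X^\circ_t)-s_*|\le\eta/4$. $\square$

## 4. Proof of Theorem 3.1

The proof needs two lemmas. The first expresses a run through independent Gaussian vectors. The second shows that conditioning on an event of probability $e^{-o(n)}$ leaves a typical coordinate of these vectors almost Gaussian, even given the entire past.

We fix the seed of the algorithm. Let $q_1,\dots,q_T$ be the Gram–Schmidt orthonormalization of its queries. If a query is linearly dependent on earlier ones, we pick a new orthogonal unit vector by a fixed rule. Let $P_k$ be the projection onto the span of $q_1,\dots,q_k$. For an $n\times T$ matrix $G$, we write $G^*=G^\top/n$.

**Lemma 4.1.** *Let $T\le n$. On an enlarged probability space there are independent vectors $g_1,\dots,g_T\sim\mathcal N(0,\mathrm{Id}_n)$ such that $q_k$ is a function of $g_{<k}$, the run is a function of $G=(g_1,\dots,g_T)$, and*
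$$
Wq_k=P_k^\perp g_k+\sqrt2\,\langle q_k,g_k\rangle q_k+\sum_{j<k}\langle g_j,q_k\rangle q_j. \tag{4.1}
$$
*With $Q=(q_1,\dots,q_T)$, every $u$ in the range of $Q$ satisfies*
$$
Wu=GQ^*u+QG^*u+QBQ^*u, \tag{4.2}
$$
*where $B$ is symmetric and its entries on and above the diagonal are independent centered Gaussians of variance at most $1/n$.*

*Proof.* Take auxiliary independent standard Gaussian vectors $g'_k$, and set
$$
g_k=P_k^\perp Wq_k+2^{-1/2}\langle q_k,Wq_k\rangle q_k+P_{k-1}g_k'.
$$
Condition on $(Wq_j,g'_j)_{j<k}$. Then $P_{k-1}^\perp WP_{k-1}^\perp$ is distributed as the same compression of an independent copy of $W$. This follows by induction from rotational invariance, since the first column of such a matrix is independent of the complementary block.

Consequently, $P_{k-1}^\perp Wq_k$ is conditionally centered Gaussian with covariance $P_{k-1}^\perp+q_kq_k^\top/n$. Thus $g_k$ is conditionally standard Gaussian.

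For $j<k$, symmetry gives $\langle q_j,Wq_k\rangle=\langle Wq_j,q_k\rangle=\langle g_j,q_k\rangle$. This proves (4.1), and the claims of measurability follow by induction. Comparing coefficients yields (4.2), with
$$
B_{jk}=B_{kj}=-\langle q_j,g_k\rangle\quad(j<k),\qquad B_{kk}=(\sqrt2-2)\langle q_k,g_k\rangle .
$$
Given $g_{<k}$, the variables $\langle q_j,g_k\rangle$ with $j\le k$ are independent and have law $\mathcal N(0,1/n)$. $\square$

**Lemma 4.2.** *Let $\mathcal E$ be an event of positive probability determined by $G$. There is a random matrix $\tilde G=(\tilde g_1,\dots,\tilde g_T)$ on $\Omega$, independent of $I$ and distributed as $G$ given $\mathcal E$, such that $\tilde g_k$ is $\mathcal F_k$-measurable and*
$$
\sum_{k=1}^T\mathbb E(\tilde g_{k,I}-\Gamma_k)^2\le\frac2n\log\frac1{\mathbb P(\mathcal E)} .
$$

*Proof.* Under $\mathbb P(\cdot\mid\mathcal E)$, let $\nu_k$ be the conditional law of $g_k$ given $g_{<k}$, and let $\nu_{k,i}$ be its $i$th marginal. Relative entropy with respect to a product measure is superadditive over coordinates. Together with the chain rule, this gives
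$$
\sum_{k,i}\mathbb E\big[\mathrm{KL}(\nu_{k,i}\,\|\,\mathcal N(0,1))\mid\mathcal E\big]
\le\sum_k\mathbb E\big[\mathrm{KL}(\nu_k\,\|\,\mathcal N(0,\mathrm{Id}_n))\mid\mathcal E\big]
=\log\frac1{\mathbb P(\mathcal E)}. \tag{4.3}
$$

We construct $\tilde g_k$ recursively, with $\nu_k$ evaluated at $\tilde g_{<k}$. First, let $\tilde g_{k,I}$ be the image of $\Gamma_k$ under the increasing map that transports $\mathcal N(0,1)$ to $\nu_{k,I}$. Then use the seed $\omega_k$ to draw the remaining coordinates from their conditional law under $\nu_k$.

The pair $(\Gamma_k,\omega_k)$ is independent of $(I,\tilde g_{<k})$. Hence $\tilde g_k$ has conditional law $\nu_k$, whatever the value of $I$. This proves the claims about the distribution and the measurability of $\tilde G$.

On the real line, the increasing coupling is optimal for the quadratic cost. Talagrand's inequality [22] states that $\mathcal W_2^2(\nu,\mathcal N(0,1))\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,1))$ for every law $\nu$. Applying it to $\nu_{k,I}$, averaging over $I$, and using (4.3) completes the proof. $\square$

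*Proof of Theorem 3.1.* Throughout, $C$ denotes a universal constant.

*Step 1: Grouping the runs.* Condition (3.1) implies $T\le\varepsilon^2n$. We regard $G$ as a map from $(\mathbb R^T,|\cdot|)$ to $(\mathbb R^n,\|\cdot\|)$. The standard bounds for norms of Gaussian matrices [9] give
$$
\|G\|\le4,\qquad\|B\|\le C\varepsilon \tag{4.4}
$$
with probability at least $1-2e^{-\varepsilon^2n}$.

Consider the event that (4.4) holds and the run is $R$-bounded. On this event, the $2K$ vectors
$$
\beta^j=Q^*u^j,\qquad\gamma^j=G^*u^j
$$
lie in the ball of radius $4R$ in $\mathbb R^T$. Partition this ball into at most $(17/\varepsilon)^T$ measurable sets of diameter at most $\varepsilon R$. Split the event into groups according to the summary and the sets that contain these $2K$ vectors. By (3.1), the number of groups is at most
$$
M(17/\varepsilon)^{2KT}\le e^{6\varepsilon^2n}.
$$
The groups of probability less than $e^{-7\varepsilon^2n}$ have total probability at most $e^{-\varepsilon^2n}$. It therefore suffices to construct the required variables for a fixed group $\mathcal E$ with $\mathbb P(\mathcal E)\ge e^{-7\varepsilon^2n}$.

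*Step 2: Constructing the mean-field matrix.* Apply Lemma 4.2 to $\mathcal E$. From now on, $G$, $Q$, and all outputs refer to the run determined by $\tilde G$, and we omit the tildes. The errors $\Delta_k=\Gamma_k-g_{k,I}$ satisfy
$$
\sum_{k\le T}\|\Delta_k\|^2\le14\varepsilon^2. \tag{4.5}
$$
Set $(X,U,Y)=(x_I,u_I,y_I)$. Since $I$ is independent of the run, conclusion (i) holds.

Next, set $H_k=q_{k,I}$ for $k\le T$. This variable is $\mathcal F_{k-1}$-measurable, and
$$
\mathbb E[H_jH_k]=\mathbb E\langle q_j,q_k\rangle=\delta_{jk}.
$$
Extend $H_1,\dots,H_T$ to a predictable basis, and let $\mathbf W$ be the associated mean-field matrix.

*Step 3: Bounding the disturbance.* Fix one of the $K$ outputs and omit its index. Put $\bar\beta=\mathbb E\beta$ and $\bar\gamma=\mathbb E\gamma$. By the definition of the groups, $|\beta-\bar\beta|$ and $|\gamma-\bar\gamma|$ are at most $\varepsilon R$ almost surely. Hence (4.2) and (4.4) imply
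$$
\Big\|Y-\sum_{k\le T}\bar\beta_kg_{k,I}-\sum_{k\le T}\bar\gamma_kH_k\Big\|\le CR\varepsilon. \tag{4.6}
$$
Let $U'=\sum_{k\le T}\bar\beta_kH_k$. Then $\|U-U'\|^2=\mathbb E|\beta-\bar\beta|^2\le\varepsilon^2R^2$. Since $U'$ is $\mathcal F_T$-measurable,
$$
\mathbf WU'=\sum_{k\le T}\bar\beta_k\Gamma_k+\sum_{k\le T}\mathbb E[\Gamma_kU']H_k. \tag{4.7}
$$

By (4.5) and $|\bar\beta|\le R$, the first sums in (4.6) and (4.7) differ by at most $\sqrt{14}R\varepsilon$. For the second sums, note that $\bar\gamma_k=\mathbb E[g_{k,I}U]$, so that
$$
\mathbb E[\Gamma_kU']-\bar\gamma_k=\mathbb E[\Gamma_k(U'-U)]+\mathbb E[\Delta_kU].
$$
As a vector indexed by $k$, the first term has length at most $R\varepsilon$ by Bessel's inequality. The second has length at most $\sqrt{14}R\varepsilon$ by (4.5).

It follows that $\|Y-\mathbf WU'\|\le CR\varepsilon$. Finally, $\|\mathbf W(U-U')\|\le2R\varepsilon$, which proves (ii). $\square$

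## 5. Applications to Learning Algorithms

In all three examples, the $n=d+m$ coordinates consist of $d$ weight coordinates and $m$ sample coordinates, and $p=m/n$. The operators $\Pi_{\rm w}$ and $\Pi_{\rm s}$ multiply by the indicators of the two groups, both on $\mathbb R^n$ and, through $I$, on $L^2(\Omega)$. The data matrix $\Xi\in\mathbb R^{m\times d}$ is the corresponding block of $W$.

### 5.1 Example: Training a Neural Network

Consider a network with $K$ hidden units, a Lipschitz activation, and fixed output weights. It is trained with a Lipschitz loss to fit balanced binary labels that are independent of $\Xi$. Its training loss is an average of a fixed function of the labels and of the rows of $\Xi\theta$, where $\theta\in\mathbb R^{d\times K}$ has bounded normalized norm.

This is an instance of Section 3.1 with three labels: weight, positive sample, and negative sample. We take $\mathcal C_a=\{0\}$ on the samples. On the weights, we take $\mathbb R^K$ or any set of quantized values.

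A gradient on any mini-batch costs $2K$ queries. Gradient descent, stochastic gradient descent, Adam, and discretized Langevin dynamics are therefore query algorithms, under arbitrary schedules and restart rules. By Theorem 3.3, none of them reaches a loss below $v_*-\eta$ in $o(n)$ steps, except with exponentially small probability. A constant number of AMP steps reaches $v_*+\eta$. Lower bounds proved for constant-step AMP thus extend to all training procedures with $o(n)$ gradient evaluations.

### 5.2 Example: The Symmetric Binary Perceptron

Let $\alpha=m/d$. The task is to find $\theta\in\{\pm1\}^d$ with $|(\Xi\theta)_i|\le\kappa\sqrt{d/n}$ for all samples $i$. Solutions exist with high probability when
$$
\alpha<\frac{\log2}{-\log\mathbb P(|Z|\le\kappa)},\qquad Z\sim\mathcal N(0,1) \tag{5.1}
$$
[1, 18]. For small $\kappa$, algorithms that are insensitive to their input already fail at densities of order $\kappa^2\log(1/\kappa)$ [12]. We obtain this barrier for query algorithms, even for the squared loss $\mathcal L(\theta)=n|\Xi\theta|^2/(md)$, which is at most $\kappa^2$ at every solution.

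**Proposition 5.1.** *There is a universal $c_0>0$ such that, for every $\alpha\le1/2$, there is $c>0$ with the following property. For large $n$, an algorithm with at most $cn$ queries finds $\theta\in\{\pm1\}^d$ with $\mathcal L(\theta)\le c_0\alpha/\log(1/\alpha)$ with probability at most $e^{-cn}$.*

*Proof.* We first bound the mean-field loss. Let $U$ equal $\pm1$ on the weight coordinates and zero elsewhere. Put $\beta_j=\mathbb E[H_jU]$, so that $\sum_j\beta_j^2=1-p\ge1/2$.

Fix $\lambda\in(0,1/2]$, and let $k\ge0$ be the largest index with $\sum_{j>k}\beta_j^2\ge\lambda$. Since $H_1,\dots,H_{k+1}$ are $\mathcal F_k$-measurable, the variable $\Delta=U-\mathbb E[U\mid\mathcal F_k]$ satisfies
$$
\mathbb E\Delta^2\le\sum_{j>k+1}\beta_j^2<\lambda.
$$
For a sign with mean $\mu$, the variance and the mean absolute deviation both equal $1-\mu^2$. Hence $\mathbb E|\Delta|\le\lambda$, and also $|\Delta|\le2$.

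For any standard Gaussian $Z$ on $\Omega$ and $a=\sqrt{2\log(1/\lambda)}$, we obtain
$$
\mathbb E[Z\Delta]\le a\lambda+2\,\mathbb E(|Z|-a)_+\le4\lambda\sqrt{\log(1/\lambda)}.
$$
The same bound therefore holds for $\|S^*\Delta\|$.

The variable $S^*\mathbb E[U\mid\mathcal F_k]$ is $\mathcal F_k$-measurable. Subtracting from $\Pi_{\rm s}\mathbf WU$ its conditional expectation given $\mathcal F_k$ thus gives
$$
\|\Pi_{\rm s}\mathbf WU\|\ge\Big\|\Pi_{\rm s}\sum_{j>k}\beta_j\Gamma_j\Big\|-\|S^*\Delta\|\ge\sqrt{p\lambda}-4\lambda\sqrt{\log(1/\lambda)}.
$$
Take $\lambda=c_1p/\log(1/p)$, with a small universal $c_1$. The right-hand side is then at least $\sqrt{p\lambda}/2$.

Now pad the output $\theta$ with zeros to a vector $u$, and query it. We have $\mathcal L(\theta)=\|\Pi_{\rm s}Wu\|^2/(p(1-p))$. Apply Theorem 3.1 with $K=R=1$, with $C\varepsilon<\sqrt{p\lambda}/4$, and with the indicator of $\|\Pi_{\rm s}Wu\|\le\sqrt{p\lambda}/4$ as the summary. If this indicator equals one, the conclusions of the theorem contradict the mean-field bound. Hence $\mathcal L(\theta)>\lambda/16$ with probability at least $1-3e^{-\varepsilon^2n}$. $\square$

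This example also shows that the range $o(n)$ is sharp. For small $\alpha$, condition (5.1) holds with $\kappa=\alpha$. An algorithm can read all of $\Xi$ with $m<\alpha n$ queries, and then find a point of loss at most $\alpha^2$ by exhaustive search. This is below the mean-field bound. Since $\alpha$ is arbitrarily small, no fixed positive ratio $T/n$ allows the error in Theorem 3.1 or Theorem 3.3(i) to vanish for all problems.

### 5.3 Example: Nonconvex Robust Regression

Let $\ell$ be a possibly nonconvex loss whose first three derivatives are bounded. Let $e_i$ be fixed noise values, and let $\theta$ denote the estimation error. Gradient descent reads
$$
\theta\leftarrow\theta-h\,\Xi^\top\ell'(\Xi\theta-e),\qquad 0<h\le\frac1{4\sup|\ell''|}.
$$
It has the form (2.1). Even steps store $\Xi\theta$ on the sample coordinates, and odd steps update $\theta$. The mean-field data matrix is $\boldsymbol\Xi=\Pi_{\rm s}\mathbf W\Pi_{\rm w}$.

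**Proposition 5.2.** *Suppose that the DMFT weights converge in $L^2$ to $\Theta_\infty$, and put $w=\Pi_{\rm s}\ell''(\boldsymbol\Xi\Theta_\infty-e_I)$. Suppose that there are $b,\gamma>0$ with $1+b\inf\ell''>0$ and*
$$
\mathbb E\Big[\frac{w}{1+bw}Z^2\Big]\ge\frac{1-p}{b}+\gamma \tag{5.2}
$$
*for every unit-variance $Z$ that is the sum of an element of the closed span of $(Z_t)$ and a centered Gaussian independent of $(I,(Z_t))$. Then Theorem 3.5 applies, with $\|\theta_t\|^2$ among the observables.*

Both hypotheses depend only on the law of the DMFT solution. The constant $c$ depends on $\eta,\ell,h,b,\gamma$, on bounds for the norms of $\theta_0$ and $\Theta_\infty$, and on the time after which the DMFT stays in a fixed neighborhood of its limit.

*Proof.* Let $\Delta=\Pi_{\rm w}\Delta$. Since the range of $S$ is independent of $I$, we have $\|S^*\Delta\|^2\le(1-p)\|\Delta\|^2$. For real numbers with $1+b\tilde w>0$, minimization over $v$ gives
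$$
\tilde w(z+v)^2+\frac{v^2}{b}\ge\frac{\tilde w}{1+b\tilde w}z^2 .
$$
Every bounded weight $\tilde w$ that is supported on the samples and has $1+b\tilde w>0$ therefore satisfies
$$
\mathbb E\big[\tilde w(\boldsymbol\Xi\Delta)^2\big]\ge\mathbb E\Big[\frac{\tilde w}{1+b\tilde w}(S\Delta)^2\Big]-\frac{1-p}b\|\Delta\|^2. \tag{5.3}
$$

Given $\Theta$, let $\tilde w$ be the average of $\Pi_{\rm s}\ell''$ along the segment between the residuals of $\Theta$ and $\Theta_\infty$. Then $\|\tilde w-w\|\le C\|\Theta-\Theta_\infty\|$. Since $\mathbb E(S\Delta)^4=3\|\Delta\|^4$, the Cauchy–Schwarz inequality and (5.2) bound the right-hand side of (5.3) from below by
$$
\big(\gamma-C\|\Theta-\Theta_\infty\|\big)\|\Delta\|^2.
$$
For $\Theta$ near $\Theta_\infty$, the self-adjoint operator $\boldsymbol\Xi^*\tilde w\boldsymbol\Xi$ on the weight coordinates thus has spectrum in $[\gamma/2,\,4\sup|\ell''|]$.

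The point $\Theta_\infty$ is fixed, and one gradient step multiplies $\Theta-\Theta_\infty$ by $\mathrm{Id}-h\boldsymbol\Xi^*\tilde w\boldsymbol\Xi$. All states in a fixed ball around $X_\infty=\Theta_\infty+\boldsymbol\Xi\Theta_\infty$ therefore converge to $X_\infty$ at a uniform geometric rate.

Take $\varphi(x,x',i)=(x^2,\,(x-x')^2,\,x^2\mathbf 1_{\{i\text{ is a weight}\}})$ and $s_*=s(X_\infty)$. The condition $|s(X)-s_*|\le r$ implies
$$
\|X-X_\infty\|\le\sqrt r+2\|X_{t_0}^\circ-X_\infty\|.
$$
Assumption 2.4 follows by choosing first $r$ small and then $t_0$ large. $\square$

## 6. Conclusions

We have shown that $o(n)$ products with a Gaussian matrix cannot take an algorithm outside the mean-field model, and that this range is sharp. As a result, the optimization thresholds of constant-step AMP apply to every such algorithm, and DMFT solutions satisfying Assumption 2.4 remain accurate for linearly many iterations.

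The results have three limits. Without Assumption 2.4, we obtain a disturbed mean-field trajectory, which need not stay close to the nominal one. We do not expect that assumption to hold for chaotic dynamics. Finally, Theorem 3.3 treats the labels as known and gives no explicit bound on the number of AMP steps needed for a given accuracy.

## Appendix A. Realization of Mean-Field States by Message Passing

*Proof of Theorem 3.3(ii).* Choose a nearly optimal triple $(\mathbf W,A,U)$. Since $\mathbf W$ is bounded, we may approximate $U$ by a finite sum $\sum_{k\le J}\beta_kH_k$ with $\beta_k\in\mathbb R^K$. Predictability gives
$$
\mathbf WH_k=\Gamma_k+\sum_{j<k}\mathbb E[\Gamma_jH_k]H_j .
$$

Approximate each $H_k$, $k\le J$, in $L^2$ by a bounded function of $(\omega,\Gamma_{<k})$ that is Lipschitz in $\Gamma_{<k}$, uniformly in $\omega$. Then orthonormalize the approximations. This yields orthonormal variables $\tilde H_k=\psi_k(\omega,\Gamma_{<k})$ with the same regularity, arbitrarily close to $H_k$. With $b_{kj}=\mathbb E[\Gamma_j\tilde H_k]$, the variables
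$$
\tilde U=\sum_{k\le J}\beta_k\tilde H_k,\qquad\tilde Y=\sum_{k\le J}\beta_k\Big(\Gamma_k+\sum_{j<k}b_{kj}\tilde H_j\Big)
$$
can be made arbitrarily close in $L^2$ to $U$ and $\mathbf WU$.

For each coordinate $i$, independently draw $\omega^{(i)}$ from the law of $\omega$ given $A=a_i$. Run the AMP iteration
$$
v_{k,i}=\psi_k(\omega^{(i)},z_{1,i},\dots,z_{k-1,i}),\qquad z_k=Wv_k-\sum_{j<k}b_{kj}v_j\qquad(k\le J),
$$
and apply Lemma 4.1 to its queries $v_k$. The rows $(\omega^{(i)},g_{1,i},\dots,g_{J,i})$ are independent, and identically distributed within each label class. Their averages therefore converge in probability to expectations under the law of $(\omega,\Gamma_1,\dots,\Gamma_J)$.

We claim that $\|v_k-q_k\|\to0$ and $\|z_k-g_k\|\to0$ in probability. Assume this for all $j<k$. Since $\psi_k$ is Lipschitz, $v_k$ is within $o(1)$ of the vector $(\psi_k(\omega^{(i)},g_{<k,i}))_i$. The law of large numbers gives $\langle v_j,v_k\rangle\to\delta_{jk}$ for $j\le k$, and hence $\|v_k-q_k\|\to0$. It also gives $\langle g_j,q_k\rangle\to b_{kj}$ for $j<k$. Since $\mathbb E\|P_kg_k\|^2=k/n$ and $\|W\|\le3$ with high probability, (4.1) implies $\|z_k-g_k\|\to0$. This proves the claim.

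Set $u=\sum_k v_k\beta_k^\top$. By the claim, the averages of observables of $(u_i,(Wu)_i,a_i)$ converge to the corresponding expectations for $(\tilde U,\tilde Y,A)$. In particular, the mean squared distance of $u_i$ from $\mathcal C_{a_i}$ has a limit of at most $\|\tilde U-U\|^2$.

Rounding each row to a nearest point of $\mathcal C_{a_i}$ therefore changes $u$ by at most $\|\tilde U-U\|+o(1)$, and changes $Wu$ by at most three times as much. Choosing the approximations sufficiently accurate proves both assertions. $\square$
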